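# Dimension-Free Generalization of Gaussian Particle Ensembles under Kernel Flows of Bounded Action

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a generalization bound for the finite ensembles produced by kernel particle methods such as Stein variational gradient descent. The $m$ particles start from $\mathcal N(\mu,\sigma^2I_d)$. They are moved by vector fields from a fixed reproducing kernel Hilbert space whose feature map is bounded by one and $\kappa$-Lipschitz. For any 1-Lipschitz function, we bound the excess of its particle average over its mean under the transported law, uniformly over all flows of action at most $R^2$ on a fixed step schedule. The expected supremum is $\tilde O(e^{2\kappa R}R/\sqrt m)$, whatever the dimension and the number of steps.

For flows with small steps, this gives a dimension-free sharpness bound for every bounded loss. The sharpness-aware training loss at radius $\rho$ controls the best population loss within distance $\rho$ of the particles. It controls their own population loss when that loss is $1/\rho$-Lipschitz. For $\kappa R=O(1)$, the error is small once $m\gg1+R^2/\rho^2$, up to logarithms, and the sample size satisfies $n\gg1+R^2/\sigma^2$. With fewer than $R^2/(4\rho^2)$ particles, a perfectly flat ensemble can overfit completely in high dimension, for every $n$.

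## 1 Introduction

Particle methods represent a Bayesian posterior by finitely many models. Stein Variational Gradient Descent (SVGD) (Liu & Wang, 2016) draws these models from a reference distribution and moves them along vector fields in a reproducing kernel Hilbert space (RKHS). The same fields transport the whole reference distribution, and PAC-Bayes theory applies to this transported law. The algorithm, however, returns the particles. They are not a sample from the transported law, because the fields were chosen by looking at them.

Flatness is a second approach to generalization. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) minimizes the worst training loss in a ball around the model, and its generalization bound grows with the dimension $d$. Truong et al. (2025) combined the two approaches in Flat Hilbert Bayesian Inference (FHBI), seeking a sharpness bound that survives in an infinite-dimensional RKHS. Their formal bound still contains $d$ times the number of points used to discretize the RKHS, and it concerns the transported law. This leaves open whether a flat ensemble of finitely many particles generalizes at a rate independent of the dimension.

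**Contribution.** We answer this question for isotropic Gaussian initialization, a fixed step schedule, and a fixed kernel with a bounded $\kappa$-Lipschitz feature map. The size of a flow is measured by its action, which can be computed during training. Our contributions are as follows:

1. We prove a uniform law of large numbers over all kernel flows of action at most $R^2$. For each Lipschitz function, the rate is $e^{2\kappa R}R/\sqrt m$ up to a logarithm that does not involve $d$ (Theorem 4.1). No convexity or further smoothness is needed. The main tool is a Gaussian decoupling inequality (Lemma 4.3).
2. For flows with small steps, we deduce a dimension-free sharpness bound for the particles themselves, for every bounded loss (Theorem 4.2). For Lipschitz losses, it bounds the ordinary generalization gap.
3. We show that the rate $R/\sqrt m$ and the particle threshold $R^2/\rho^2$ are optimal over this class of flows, up to logarithms, when $\kappa R=O(1)$. The uniform law also needs a factor exponential in $\kappa R$, and it fails for uniform initialization on a cube (Theorem 5.1).

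**Organization.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the upper bounds and applies them to SVGD and FHBI. Section 5 gives the lower bounds. All proofs are in Appendix A.

## 2 Related Works

**Sharpness and uniform convergence.** The bound of Foret et al. (2021) has order $\sqrt{d/n}$ up to logarithms, and assumes that random perturbations do not decrease the population loss. Dimension dependence is a real obstacle for a single model. Uniform convergence over a Euclidean ball fails in high dimension even for convex Lipschitz losses (Shalev-Shwartz et al., 2010; Feldman, 2016). Perfectly flat empirical minimizers can also overfit (Schliserman et al., 2025). Our overfitting example borrows from these works the use of coordinates that the sample never sees.

For one kernel step, the vector contraction inequality of Maurer (2016) gives the rate $R\sqrt{d/m}$. For worst-case inputs, Magen & Shamir (2023) show that a Lipschitz function of a vector-valued linear predictor with nonzero initialization admits no dimension-free bound. We show that Gaussian inputs remove the dimension, even when arbitrarily many steps are composed.

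**Bayesian inference with finitely many particles.** Finite-particle analyses of SVGD compare the particles with the target or with the mean-field limit (Shi & Mackey, 2023; Banerjee et al., 2025; He et al., 2026; Balasubramanian et al., 2026). They treat prescribed dynamics under regularity assumptions on the target. Our bound holds however the fields are chosen, and it makes no claim about convergence to a target.

Giordano et al. (2024) study variational inference with fixed Gaussian draws. Few draws suffice for mean-field approximations of certain structured models, whereas full-rank Gaussian families need on the order of $d$ draws. They suggest that normalizing flows face the same difficulty. Theorem 4.1 identifies a class of flows for which Lipschitz expectations do not.

**Proof techniques.** We chain mutual information bounds (Xu & Raginsky, 2017; Bu et al., 2020) across noise levels, following Asadi et al. (2018) and Zhou et al. (2022). On its own, our chain would need on the order of $\log d$ levels. To treat all fine levels at once, we use the martingale property of the Föllmer drift (Lehec, 2013; Mikulincer, 2021). We combine it with the information-theoretic view of stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022).

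## 3 Backgrounds and Notations

**Losses and particles.** Let $\ell(\theta,z)\in[0,1]$ be a Borel loss, with $\theta\in\mathbb R^d$ and $z$ in a standard Borel space. Given $\mathcal S\sim\mathcal D^n$, write $\mathcal L_{\mathcal D}$ and $\mathcal L_{\mathcal S}$ for the population and empirical losses. The initial particles $\Theta=(\theta_1,\dots,\theta_m)$ are i.i.d. from $q=\mathcal N(\mu,\sigma^2I_d)$ and independent of $\mathcal S$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|X\|_\nu=(\mathbb E|X|^\nu)^{1/\nu}$. The quantity $W_2(X,Y)$ is the Wasserstein distance between the laws of $X$ and $Y$. The letter $C$ denotes universal constants.

**Reproducing Kernel Hilbert Space (RKHS).** Fix a kernel $k$ on $\mathbb R^d$ with RKHS $\mathcal H$. We assume throughout that
$$k(x,x)\le1,\qquad \|k(x,\cdot)-k(y,\cdot)\|_{\mathcal H}\le\kappa|x-y|. \tag{1}$$
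The Gaussian kernel $e^{-|x-y|^2/(2h^2)}$ satisfies (1) with $\kappa=1/h$. For a vector field $f\in\mathcal H^d$ we abbreviate $\|f\|=\|f\|_{\mathcal H^d}$.

**Kernel flows.** Fix a schedule $p_1,\dots,p_N>0$ with $\sum_jp_j=1$. For $R>0$, define
$$\mathcal T_R=\Big\{(I+f_N)\circ\dots\circ(I+f_1):\ f_j\in\mathcal H^d,\ \ \sum_{j=1}^N\frac{\|f_j\|^2}{p_j}\le R^2\Big\}.$$
The sum is the *action* of the flow. By Cauchy–Schwarz, $\sum_j\|f_j\|\le R$. The flow has *small steps* if $\kappa\|f_j\|\le1/2$ for all $j$. The case $N=1$ gives the maps $I+f$ of Truong et al. (2025). We set
$$\Lambda=e^{2\kappa R}\log(2m+\sigma/R).$$

**Stein Variational Gradient Descent (SVGD).** Given a target density $\pi$ and current positions $x_1,\dots,x_m$, step $j$ of SVGD applies $I+\epsilon_jg_j$, where
$$g_j=\frac1m\sum_{i=1}^m\big[k(x_i,\cdot)\nabla\log\pi(x_i)+\nabla_{x_i}k(x_i,\cdot)\big].$$
The norm $\|g_j\|$ is the kernel Stein discrepancy of the current particles. With $\tau=\sum_j\epsilon_j$ and $p_j=\epsilon_j/\tau$, the action is $\tau\sum_j\epsilon_j\|g_j\|^2$.

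## 4 Generalization of Flat Particle Ensembles

For a flow $T$ fixed in advance, the points $T\theta_i$ are an i.i.d. sample from the transported law $T_\#q$. A particle method chooses $T$ after seeing $\Theta$ and $\mathcal S$. We therefore need a comparison that holds for all flows at once.

### 4.1 Theoretical analysis

For a function $\psi:\mathbb R^d\to\mathbb R$, define
$$\operatorname{Dev}_R(\psi)=\mathbb E\sup_{T\in\mathcal T_R}\Big[\frac1m\sum_{i=1}^m\psi(T\theta_i)-\mathbb E_{\theta\sim q}\psi(T\theta)\Big].$$
Our first theorem bounds this quantity. It is proved in Appendix A.2.

**Theorem 4.1 (Uniform law for kernel flows).** *Under (1), for every dimension, every schedule and every 1-Lipschitz $\psi$,*
$$\operatorname{Dev}_R(\psi)\le\frac{C\Lambda R}{\sqrt m}.$$

Applying the theorem to $-\psi$ bounds the opposite deviation. The function $\psi$ may depend on the training set, since $\mathcal S$ is independent of $\Theta$. This leads to the second theorem, proved in Appendix A.3.

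**Theorem 4.2 (Dimension-free sharpness bound).** *Assume (1), and fix $R,\rho>0$ and $\delta\in(0,1)$. Put $\mathsf K=R^2/(2\sigma^2)+\kappa R(e^{\kappa R}-1)$. With probability at least $1-\delta$ over $\mathcal S$ and $\Theta$, every $T\in\mathcal T_R$ with small steps satisfies*
$$
\begin{aligned}
\frac1m\sum_{i=1}^m\inf_{|\varepsilon|\le\rho}\mathcal L_{\mathcal D}(T\theta_i+\varepsilon)\ \le\ &\frac1m\sum_{i=1}^m\sup_{|\varepsilon|\le\rho}\mathcal L_{\mathcal S}(T\theta_i+\varepsilon)+\frac{C\Lambda R}{\rho\sqrt m}\\
&+\sqrt{\frac{\mathsf K+\log(3/\delta)}{2n}}+\sqrt{\frac{2\log(3/\delta)}{m}}.
\end{aligned}
$$
*On the same event:*

- *(a) The left side can be replaced by $\mathbb E_{\theta\sim T_\#q}\mathcal L_{\mathcal D}(\theta)$.*
- *(b) If $\mathcal L_{\mathcal D}$ is $1/\rho$-Lipschitz, the left side can be replaced by $\frac1m\sum_i\mathcal L_{\mathcal D}(T\theta_i)$.*
- *(c) If every $\ell(\cdot,z)$ is $1/\rho$-Lipschitz, the inequality holds with $\varepsilon=0$ on both sides.*

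The main inequality and part (a) apply to the 0–1 loss of any network. Part (c) needs no flatness. For a $G$-Lipschitz loss, fixed $\delta$ and $\kappa R=O(1)$, it bounds the generalization gap of the particles by
$$\tilde O\Big(\frac{1+GR}{\sqrt m}+\frac{1+R/\sigma}{\sqrt n}\Big).$$

The dimension is removed by the following lemma, proved in Appendix A.1. Partly resampling a Gaussian particle moves it by a distance proportional to $\sqrt d$. The lemma says that the law of the displaced particle nevertheless changes little, even when the displacement was chosen after seeing all the particles.

**Lemma 4.3 (Gaussian decoupling).** *Let $\theta_1,\dots,\theta_m,\zeta_1,\dots,\zeta_m$ be independent $\mathcal N(0,I_d)$ vectors. Let $A\in\mathbb R^{d\times m}$, $c_1,\dots,c_m,x\in\mathbb R^m$ and $w\in\mathbb R^{d'}$ be bounded measurable functions of $\Theta$ with*
$$\|A\|_F\le R,\qquad|c_i|\le1,\qquad|x|\le1,\qquad\mathbb E|w|^2\le1.$$
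*Suppose that $J=(c_1,\dots,c_m,x)$ takes at most $e^H$ values. For $a\in[1/2,1)$, put*
$$v_i=Ac_i,\qquad\theta_i^\circ=a\theta_i+\sqrt{1-a^2}\,\zeta_i,\qquad R_*^2=R^2+(1-a)H.$$
*Then*
$$\sum_{i=1}^mW_2^2(\theta_i+v_i,\ \theta_i^\circ+v_i)\le36R_*^2. \tag{2}$$
*Moreover, for every $\kappa$-Lipschitz $\phi:\mathbb R^d\to\mathbb R^{d'}$ with $|\phi|\le1$,*
$$\mathbb E\sum_{i=1}^mx_i\big\langle w,\ \phi(\theta_i+v_i)-\phi(\theta_i^\circ+v_i)\big\rangle\le12+9\kappa R_*. \tag{3}$$

Every displacement $v_i$ can have length $R$, yet the $m$ terms in (2) share one budget $R_*^2$. Inequality (3) also lets the test function $\langle w,\phi\rangle$ depend on the particles. This is what allows us to compose steps.

**Connections to SVGD and FHBI.** Consider SVGD with the Gaussian kernel and scores bounded by $B$, for example after clipping. Then $\|g_j\|\le B+\sqrt d/h$. Take $h=\sigma\sqrt d$, the scale of the initial distances between particles. The run lies in $\mathcal T_R$ with
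$$R=\tau(B+1/\sigma),\qquad\kappa R=R/(\sigma\sqrt d).$$
Theorem 4.2 then gives a bound that does not grow with $d$, provided the steps are small. If $d\ge n$, then $\kappa R\le2$ throughout the range $R\le2\sigma\sqrt n$ in which the bound can be nontrivial.

The theorems also apply to updates that are not written as RKHS fields, including the implemented FHBI update. Suppose step $j$ displaces the particles by the rows of $\Delta_j\in\mathbb R^{m\times d}$, and their current Gram matrix $K_j$ is invertible. The minimum-norm interpolating field then satisfies $\|f_j\|^2=\operatorname{tr}(\Delta_j^\top K_j^{-1}\Delta_j)$. Both the action and the small-step condition can thus be checked from the trajectory. A union bound over $R\in\{\sigma,2\sigma,4\sigma,\dots\}$ allows $R$ to be chosen after training.

## 5 Ablation Studies: Particle Count, Kernel and Initialization

We test the ingredients of the bounds by explicit constructions, which are given in Appendix A.4.

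**Theorem 5.1 (Lower bounds).** *Fix $m,n\ge1$ and $R>0$. In (a)–(c), also fix $\sigma>0$ and $\eta\in(0,1/4]$. These three parts hold for all sufficiently large $d$, every schedule and every kernel satisfying (1) with $k(x,x)=1$.*

- *(a) For $\psi(x)=\max_lx_l$, we have $\operatorname{Dev}_R(\psi)\ge(1-\eta)R/\sqrt m$.*
- *(b) Fix $\rho>0$ with $m<R^2/(4\rho^2)$. There are a $\{0,1\}$-valued loss and a distribution $\mathcal D$ such that, with probability at least $1-\eta$, some $T\in\mathcal T_R$ satisfies, for every $i$,*
$$\sup_{|\varepsilon|\le\rho}\mathcal L_{\mathcal S}(T\theta_i+\varepsilon)=0,\qquad\inf_{|\varepsilon|\le\rho}\mathcal L_{\mathcal D}(T\theta_i+\varepsilon)\ge1-\eta.$$
- *(c) Fix $G>0$. There are a $G$-Lipschitz loss and a distribution $\mathcal D$ such that, with probability at least $1-\eta$, some $T\in\mathcal T_R$ satisfies $\mathcal L_{\mathcal S}(T\theta_i)=0$ and $\mathcal L_{\mathcal D}(T\theta_i)\ge\frac12\min\{1,GR/\sqrt m\}$ for every $i$.*
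- *(d) There are $d$, $\sigma$, a schedule, a kernel with $\kappa=1$ and a 1-Lipschitz $\psi$ for which $\operatorname{Dev}_R(\psi)\ge\frac15\min\{1,Re^{R/4}/\sqrt m\}$.*
- *(e) If $q$ is replaced by the uniform law on $[-1,1]^d$ and $k\equiv1$, then $\liminf_{d\to\infty}\operatorname{Dev}_2(\psi)\ge1$ for $\psi(x)=\max_lx_l$.*

The flows in (a)–(c) have $\|f_j\|=p_jR$, so they have small steps on any sufficiently fine schedule. For $\kappa R=O(1)$, part (b) and Theorem 4.2 therefore place the particle threshold at $R^2/\rho^2$, up to logarithms. Since $n$ is arbitrary in (b), more data cannot replace more particles in a dimension-free bound. Part (e) shows that independent, bounded, log-concave coordinates are not enough for Theorem 4.1.

## 6 Conclusion

Under a kernel flow of bounded action, Gaussian particles continue to represent the transported law for each Lipschitz function, at a rate independent of the dimension. For flows with small steps, this yields a sharpness bound for finite ensembles. The number of particles it requires is set by the action, the kernel and the flatness radius.

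**Limitations and Future Directions.** The kernel and schedule used in the bound must be fixed in advance. The constants are not optimized, and the bound is not numerically useful for a handful of particles. The action of a particular run may itself grow with $d$, for instance through an unclipped Gaussian prior score. Our lower bounds concern the class of flows, and we do not show that SVGD or FHBI attains them. We also leave open whether the logarithm in $\Lambda$ is necessary.

# Supplement

## A All Proofs

We use four standard facts.

**(F1) I-MMSE** (Guo et al., 2005). Let $U$ be square integrable and $Y_\lambda=\lambda U+Z_\lambda$, where $Z$ is a Brownian motion independent of $(U,O)$. Then
$$I(U;Y_\lambda\mid O)=\frac12\int_0^\lambda\mathbb E\big|U-\mathbb E[U\mid Y_r,O]\big|^2\,dr.$$
The endpoint $Y_\lambda$ is sufficient for the path up to time $\lambda$, and the integrand is nonincreasing.

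**(F2) Information bound** (Xu & Raginsky, 2017; Bu et al., 2020). Let $\theta'$ be a copy of $\theta_1$ independent of a random variable $M$. If $\|g(\theta',M)\|_\nu\le K\sqrt\nu$ for all $\nu\ge2$, then
$$\Big|\frac1m\sum_i\mathbb Eg(\theta_i,M)-\mathbb Eg(\theta',M)\Big|\le CK\sqrt{I(\Theta;M)/m}.$$
This combines the sub-Gaussian bound for each $i$ with $\sum_iI(\theta_i;M)\le I(\Theta;M)$.

**(F3) Gaussian inequalities** (Pisier, 1986). Let $F$ be a Lipschitz map with $\|\nabla F\|_F\le K$ almost everywhere, and let $\theta,\zeta$ be independent standard Gaussians. For $t\in[0,1]$ and $\nu\ge2$,
$$\big\|F(\sqrt{1-t}\,\theta+\sqrt t\,\zeta)-F(\theta)\big\|_\nu\le\tfrac\pi2K\sqrt{t\nu}.$$
Indeed, integrate along $\theta\cos\alpha+\zeta\sin\alpha$ for $\alpha\le\arcsin\sqrt t$. The velocity is a standard Gaussian independent of the position. We also use the Poincaré inequality, which bounds the total variance of $F(y+\sqrt t\,\zeta)$ by $tK^2$.

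**(F4) Innovations** (Liptser & Shiryaev, 2001). Suppose $dY=h\,ds+d\beta$, where $\beta$ is a Brownian motion in some filtration, $h$ is adapted to it, and $\mathbb E\int|h|\,ds<\infty$. If $Y$ is adapted to a smaller filtration $\mathcal G$, then $Y-\int\mathbb E[h_s\mid\mathcal G_s]\,ds$ is a $\mathcal G$-Brownian motion started at the initial value of $Y$.

The next lemma is a familiar consequence of (F4) in filtering theory.

**Lemma A.1.** *Let $\mathcal G\subset\mathcal A$ be filtrations indexed by $\lambda\ge\lambda_0$. Let $w$ be bounded and $U$ square integrable, both $\mathcal A_{\lambda_0}$-measurable. Suppose $Z$ is an $\mathcal A$-Brownian motion and $\lambda U+Z_\lambda$ is $\mathcal G$-adapted. Then*
$$\mathbb E\int_{\lambda_0}^\infty\|\operatorname{Cov}(w,U\mid\mathcal G_\lambda)\|_F^2\,d\lambda\le\mathbb E|w|^2.$$

*Proof.* Call the covariance $\Gamma_\lambda$. By (F4), $d\tilde Z=dZ+(U-\mathbb E[U\mid\mathcal G_\lambda])\,d\lambda$ defines a $\mathcal G$-Brownian motion. On a bounded interval, set $S=\int\Gamma\,d\tilde Z$. Both $\mathbb E|S|^2$ and $\mathbb E\langle w,S\rangle$ equal $\mathbb E\int\|\Gamma\|_F^2\,d\lambda$. Apply Cauchy–Schwarz and let the interval grow. ∎

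### A.1 Proof of Lemma 4.3

Inequality (3) is trivial for $\kappa=0$, so assume $\kappa>0$. Put
$$U=(A,w/\kappa),\qquad b^2=\mathbb E|U|^2+(1-a)H.$$
Then $b\le R_*+1/\kappa$, and $b\le R_*$ if $w=0$. For $s\in[a,1)$, write
$$t=1-s,\qquad\lambda=2/t,\qquad\gamma=4/t.$$

**Step 1: A budget shared by all particles.** Take Brownian motions $Z^\Theta$ and $Z^U=(Z^A,Z^w)$, independent of each other and of $\Theta$. Observe
$$Y^\Theta_\lambda=\lambda\Theta+Z^\Theta_\lambda,\qquad Y^U_\gamma=\gamma U+Z^U_\gamma.$$
Let $\mathcal F_s$ be generated by $J$ and these paths up to times $\lambda$ and $\gamma$. Define
$$g_i=(1+\lambda)\theta_i-Y^\Theta_{i,\lambda},\qquad\bar g_i=\mathbb E[g_i\mid\mathcal F_s],\qquad\Gamma_i=\operatorname{Cov}(w,g_i\mid\mathcal F_s).$$
We claim that
$$\sum_i\int_a^1t\,\mathbb E|\bar g_i|^2\,ds\le18b^2,\qquad\sum_i\int_a^1\mathbb E\|\Gamma_i\|_F^2\,ds\le\frac92. \tag{4}$$
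The second bound is Lemma A.1 with signal $\Theta$, because $1+\lambda\le3/t$ and $d\lambda=2t^{-2}ds$.

For the first bound, let $\lambda$ and $\gamma$ vary independently for a moment. Put $O_\gamma=(J,Y^U_\gamma)$ and
$$\Phi(\lambda,\gamma)=I(\Theta;O_\gamma\mid Y^\Theta_\lambda),\qquad Q(\lambda,\gamma)=\mathbb E\big|\mathbb E[\Theta\mid Y^\Theta_\lambda,O_\gamma]-\mathbb E[\Theta\mid Y^\Theta_\lambda]\big|^2.$$
The function $Q$ is nondecreasing in $\gamma$. The chain rule gives
$$\Phi=I(\Theta;O_\gamma)+I(\Theta;Y^\Theta_\lambda\mid O_\gamma)-I(\Theta;Y^\Theta_\lambda),$$
so (F1) yields $\partial_\lambda\Phi=-Q/2$.

Also, $\Phi$ is the conditional entropy of $J$ given $Y^\Theta_\lambda$ plus $I(U;Y^U_\gamma\mid J,Y^\Theta_\lambda)$. By (F1), it is nonnegative and concave in $\gamma$. Hence $\Phi/\gamma$ is nonincreasing in $\gamma$, and it is at most $H/\gamma+\mathbb E|U|^2/2$.

Set $\lambda_l=2(1+\epsilon)^l/(1-a)$ and $\gamma_l=2\lambda_l$. These properties give
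$$
\frac{\Phi(\lambda_l,\gamma_l)}{\gamma_l}-\frac{\Phi(\lambda_{l+1},\gamma_{l+1})}{\gamma_{l+1}}
\ge\frac1{2\gamma_{l+1}}\int_{\lambda_l}^{\lambda_{l+1}}Q(\lambda,\gamma_{l+1})\,d\lambda
\ge\frac1{2(1+\epsilon)}\int_{\lambda_l}^{\lambda_{l+1}}\frac{Q(\lambda,2\lambda)}{2\lambda}\,d\lambda.
$$
Summing over $l\ge0$ and letting $\epsilon\to0$, we obtain
$$\int_{\lambda_0}^\infty\frac{Q(\lambda,2\lambda)}{2\lambda}\,d\lambda\le\mathbb E|U|^2+\frac{2H}{\gamma_0}\le b^2.$$
Since $\mathbb E[\Theta\mid Y^\Theta_\lambda]=Y^\Theta_\lambda/(1+\lambda)$, we have
$$Q(\lambda,2\lambda)=(1+\lambda)^{-2}\sum_i\mathbb E|\bar g_i|^2\ge\frac{t^2}9\sum_i\mathbb E|\bar g_i|^2.$$
Together with $d\lambda/(2\lambda)=ds/(2t)$, this proves (4).

**Step 2: A coupling for one particle.** Fix $i$. Let $B(s)$ be $s\theta_i$ plus an independent standard Brownian bridge, and put $y(s)=v_i+B(s)$. Define two filtrations for $s\ge a$:

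- $\mathcal A_s$ is generated by $\Theta$, by $B$ on $[a,s]$, and by $Z^w$ up to time $\gamma$.
- $\mathcal G_s\subset\mathcal A_s$ is generated by $J$, by $y$ on $[a,s]$, and by the $w$-component of $Y^U$ up to time $\gamma$.

In $\mathcal A$ we have $dy=h_s\,ds+d\beta$, where $\beta$ is a Brownian motion and $h_s=(\theta_i-B(s))/t$ is a martingale. Therefore $u_s=\mathbb E[h_s\mid\mathcal G_s]$ is a $\mathcal G$-martingale. By (F4),
$$X_i(s)=y(s)-\int_a^su_r\,dr$$
is a $\mathcal G$-Brownian motion started at $y(a)$.

Given $\Theta$, the vector $y(a)$ has law $\mathcal N(a\theta_i+v_i,\,a(1-a)I)$. Since $a(1-a)+(1-a)=1-a^2$, the endpoint $X_i(1)$ has the same unconditional law as $\theta_i^\circ+v_i$. The martingale property gives $\mathbb E\langle u_s,u_{s'}\rangle=\mathbb E|u_s|^2$ for $s<s'$. Hence
$$\mathbb E|\theta_i+v_i-X_i(1)|^2=\mathbb E\Big|\int_a^1u_s\,ds\Big|^2\le2\int_a^1t\,\mathbb E|u_s|^2\,ds. \tag{5}$$

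**Step 3: Comparing the filtrations.** Fix $i$ and $s$. We construct $B$ on $[a,s]$ so that $\mathcal G_s$ is generated from $\mathcal F_s$ and independent noise.

First, the kernel
$$\min(r,r')-rr'-rr'/\lambda-1/\gamma \tag{6}$$
is positive semidefinite on $[a,s]$. To check this, take a finitely supported signed measure on $[a,s]$. Let $G(r)$ be the mass of $[r,1]$, and put $G_0=G(0)$ and $\bar G=\int_0^1G$. Since $G=G_0$ on $[0,1/2]$ and $G=0$ on $(s,1]$, the quadratic form equals
$$\int_0^1(G-\bar G)^2-\frac t2\bar G^2-\frac t4G_0^2\ \ge\ \frac12(G_0-\bar G)^2+\frac t2\bar G^2-\frac t4G_0^2\ \ge\ 0.$$

Take fresh independent noise $\omega=(\omega_1,\omega_2)$. Here $\omega_1\sim\mathcal N(0,I_d)$, and $\omega_2$ is a continuous centered Gaussian process whose coordinates are independent with covariance (6). Put
$$N_1=Z^\Theta_{i,\lambda}/\lambda,\qquad N_2=Z^A_\gamma c_i/\gamma+\sqrt{(1-|c_i|^2)/\gamma}\ \omega_1.$$
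Conditionally on $(\Theta,Z^w)$, these are independent centered Gaussians with covariances $I/\lambda$ and $I/\gamma$. Thus
$$B(r)=r(\theta_i+N_1)+N_2+\omega_2(r),\qquad r\in[a,s],$$
has the same joint law with $(\Theta,Z^w)$ as in Step 2. Both $\theta_i+N_1$ and $v_i+N_2$ are measurable with respect to $\mathcal F_s\vee\sigma(\omega)$. Consequently $\mathcal G_s\subset\mathcal F_s\vee\sigma(\omega)$.

Now $g_i=\theta_i-\lambda N_1$. Each of $g_i$ and $h_s$ has covariance $I$ with $\theta_i$ and covariance zero with every $B(r)$, $r\in[a,s]$. By joint Gaussianity,
$$h_s-g_i\ \text{ is centered and independent of }\ (\Theta,\ B|_{[a,s]},\ Z^w). \tag{7}$$
It follows that $u_s=\mathbb E[g_i\mid\mathcal G_s]=\mathbb E[\bar g_i\mid\mathcal G_s]$, so $\mathbb E|u_s|^2\le\mathbb E|\bar g_i|^2$. With (4) and (5), this yields
$$\sum_i\mathbb E|\theta_i+v_i-X_i(1)|^2\le36b^2. \tag{8}$$
Taking $w=0$ proves (2).

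**Step 4: Test functions that depend on the particles.** Let $P_t\phi(y)=\mathbb E\phi(y+\sqrt t\,\zeta)$ and $M_i(s)=\nabla P_t\phi(X_i(s))$. Then $\|M_i\|_{\rm op}\le\kappa$, and Itô's formula gives
$$\phi(X_i(1))-P_{1-a}\phi(X_i(a))=\int_a^1M_i\,dX_i.$$
Since $|\phi|\le1$ and $x_i$ is $\mathcal G_a$-measurable, the Itô isometry yields
$$\sum_i\mathbb E\,x_i^2\int_a^1\|M_i\|_F^2\,ds\le1. \tag{9}$$
Also, $\mathbb E[P_{1-a}\phi(X_i(a))\mid\Theta]=\mathbb E[\phi(\theta_i^\circ+v_i)\mid\Theta]$. By (8), the left side of (3) is therefore at most
$$6\kappa b+\sum_i\mathbb E\,x_i\Big\langle w,\int_a^1M_i\,dX_i\Big\rangle. \tag{10}$$

Let $\hat w_i$ and $\Sigma_i$ be the conditional mean and covariance of $w$ given the $\sigma$-field $\mathcal G_s$ of particle $i$. Write $dX_i=d\beta+(h_s-u_s)\,ds$. The $d\beta$ term contributes zero to (10), because $x_iw$ is $\mathcal A_a$-measurable. For each $s$, the construction of Step 3 rewrites the remaining integrand as
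$$
\begin{aligned}
\mathbb E\,x_i\langle w,M_i(h_s-u_s)\rangle&=\mathbb E\,x_i\langle w-\hat w_i,M_ih_s\rangle\\
&=\mathbb E\,x_i\langle w-\hat w_i,M_ig_i\rangle\\
&=\mathbb E\,x_i\langle M_i,\Gamma_i\rangle_F+\mathbb E\,x_i\langle M_i^\top(w-\hat w_i),\bar g_i\rangle.
\end{aligned} \tag{11}
$$
The first equality conditions on $\mathcal G_s$, the second uses (7), and the third conditions on $\mathcal F_s\vee\sigma(\omega)$.

By Cauchy–Schwarz, (4) and (9), the first term in the last line of (11) contributes at most $\sqrt{9/2}$ in total. For the second term, apply Lemma A.1 to $x_iw$ and the signal $w/\kappa$, with $d\gamma=4t^{-2}ds$. This gives
$$\sum_i\mathbb E\,x_i^2\int_a^1t^{-2}\|\Sigma_i\|_F^2\,ds\le\frac{\kappa^2}4.$$
Furthermore,
$$\mathbb E\big[|M_i^\top(w-\hat w_i)|^2\mid\mathcal G_s\big]=\operatorname{tr}(M_i^\top\Sigma_iM_i)\le\kappa\|M_i\|_F\|\Sigma_i\|_F.$$
Combining these two bounds with (9), we get
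$$\sum_i\int_a^1t^{-1}\,\mathbb E\,x_i^2|M_i^\top(w-\hat w_i)|^2\,ds\le\frac{\kappa^2}2.$$
By (4), the second term contributes at most $\sqrt{18b^2\cdot\kappa^2/2}=3\kappa b$. Hence (10) is at most $9\kappa b+\sqrt{9/2}\le12+9\kappa R_*$. ∎

### A.2 Proof of Theorem 4.1

**Step 1: Reductions.** Translating and rescaling replaces $(R,\kappa)$ by $(R/\sigma,\kappa\sigma)$, so we may take $q=\mathcal N(0,I_d)$. The space $\mathcal H$ is separable, and the deviation is continuous in $(f_1,\dots,f_N)$. By monotone convergence, it suffices to treat a finite set of flows. Let $T=T(\Theta)$ be a maximizer in this set.

The coordinates of all fields involved span a finite-dimensional subspace of $\mathcal H$. Let $\phi(x)\in\mathbb R^{d'}$ be the projection of $k(x,\cdot)$ onto it, in an orthonormal basis. Then $|\phi|\le1$, the map $\phi$ is $\kappa$-Lipschitz, and $f_j=F_j\phi$ with $\|F_j\|_F=\|f_j\|=:r_j$.

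Let $T_j$ be the composition of the first $j$ steps. Put $V_j=T_j-I$ and $\Pi_j=\prod_{l\le j}(1+\kappa r_l)\le e^{\kappa R}$. The map $T_j$ is $\Pi_j$-Lipschitz. Therefore, almost everywhere,
$$\|\nabla(f_j\circ T_{j-1})\|_F\le\kappa r_j\Pi_{j-1},\qquad\|\nabla V_j\|_F\le\Pi_j-1. \tag{12}$$

**Step 2: Noisy flows.** Fix $t\in(0,1]$ and put $s_j=p_1+\dots+p_j$. Given a starting point $\theta$ and independent standard Gaussians $\xi_1,\dots,\xi_N$, define
$$\theta^{(j)}=\sqrt{1-ts_j}\ \theta+\sum_{l\le j}\sqrt{tp_l}\ \xi_l,\qquad\tilde V_j=\tilde V_{j-1}+f_j(\theta^{(j-1)}+\tilde V_{j-1}),$$
with $\tilde V_0=0$. Set $X_j=\theta^{(j)}+\tilde V_j$ and $X^t(\theta)=X_N$.

This trajectory can be generated from $\theta$, private noise, and the message
$$M^t=(F_j+\sqrt{tp_j}\,Z_j)_{j\le N},$$
where the $Z_j$ are independent standard Gaussian matrices. Indeed, choose
$$\xi_j=Z_j\phi(X_{j-1})+\sqrt{1-|\phi(X_{j-1})|^2}\ \xi_j'$$
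with private standard Gaussians $\xi_j'$. Given $\Theta$, $\theta$ and the past, $\xi_j$ is standard Gaussian. The increment $X_j-X_{j-1}$ involves $F_j$ and $Z_j$ only through $F_j+\sqrt{tp_j}Z_j$. Comparing the message with pure noise gives
$$I(\Theta;M^t)\le\mathbb E\sum_j\frac{r_j^2}{2tp_j}\le\frac{R^2}{2t}. \tag{13}$$

**Step 3: A fresh starting point.** Let $\theta\sim q$ be independent of $\Theta$ and of the noise. We claim that, for $\nu\ge2$,
$$\|\psi(X^t(\theta))-\psi(T\theta)\|_\nu\le\pi e^{2\kappa R}\sqrt{t\nu}. \tag{14}$$
Condition on $\Theta$. Put $\epsilon=\frac\pi2\sqrt{t\nu}$ and $D_j=\tilde V_j-V_j(\theta)$. Adding and subtracting $f_j(T_{j-1}\theta^{(j-1)})$ gives
$$
\begin{aligned}
|D_j|\le{}&(1+\kappa r_j)|D_{j-1}|+\kappa r_j\big|V_{j-1}(\theta)-V_{j-1}(\theta^{(j-1)})\big|\\
&+\big|f_j(T_{j-1}\theta^{(j-1)})-f_j(T_{j-1}\theta)\big|.
\end{aligned}
$$
By (F3) and (12),
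$$\|D_j\|_\nu\le(1+\kappa r_j)\|D_{j-1}\|_\nu+2\epsilon\kappa r_j\Pi_{j-1}.$$
Dividing by $\Pi_j$ and summing gives $\|D_N\|_\nu\le2\epsilon\kappa Re^{\kappa R}$. Finally,
$$|\psi(X^t(\theta))-\psi(T\theta)|\le|D_N|+|V_N(\theta)-V_N(\theta^{(N)})|+|\psi(T\theta^{(N)})-\psi(T\theta)|.$$
By (F3), each of the last two terms has norm at most $\epsilon e^{\kappa R}$. This proves (14).

**Step 4: Chaining over noise levels.** For a fresh $\theta'\sim q$, put
$$\Delta(t)=\frac1m\sum_i\mathbb E\psi(X^t(\theta_i))-\mathbb E\psi(X^t(\theta')).$$
For $t\le1/2$, let $M=(M^t,M^{2t})$, built with independent noises. Let $g(\theta,M)$ be the average of $\psi(X^t(\theta))-\psi(X^{2t}(\theta))$ over the private noise. By (14), $\|g(\theta',M)\|_\nu\le Ce^{2\kappa R}\sqrt{t\nu}$. As in (13), $I(\Theta;M)\le R^2/t$. Therefore (F2) gives
$$|\Delta(t)-\Delta(2t)|\le Ce^{2\kappa R}R/\sqrt m.$$

The same bound holds for $|\Delta(1)|$. For this, take $M=M^1$ and average $\psi(X^1(\theta))-\psi(X^1(\theta''))$ over the private noise and another fresh point $\theta''$. The moment condition follows from (14), together with (F3) applied to $\psi(T\theta')-\psi(T\theta'')$.

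From now on, fix $t=2^{-K}$, where $K\ge1$ is the least integer with $2^{-K}\le R^2/m^3$. Then $K+1\le C\log(2m+1/R)$, and hence
$$|\Delta(t)|\le C\Lambda R/\sqrt m. \tag{15}$$

**Step 5: Removing the remaining noise.** Fix $j\ge1$. We can write
$$V_j(\theta_i)=\sum_{l\le j}\big(F_l/\sqrt{p_l}\big)\big(\sqrt{p_l}\,\phi(T_{l-1}\theta_i)\big).$$
This is one matrix of Frobenius norm at most $R$, applied to $m$ vectors of norm at most one. Restricting to their span gives $V_j(\theta_i)=Ac_i$, with $A\in\mathbb R^{d\times m}$, $\|A\|_F\le R$ and $|c_i|\le1$.

Round each $c_i$ to an $m^{-1/2}$-net of the unit ball with at most $(3\sqrt m)^m$ points. This moves each $Ac_i$ by at most $R/\sqrt m$. We will choose $x$ from a $1/2$-net of the unit sphere with at most $5^m$ points. We can then take $H=3m^3$ in Lemma 4.3.

Given $\Theta$, the point $\theta_i^{(j)}$ has the law of $\theta_i^\circ$ with $a=\sqrt{1-ts_j}$. Since $1-a\le t$, we have $R_*\le2R$. Inequality (2) and the rounding error give, for $j=N$,
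$$\frac1m\sum_i\mathbb E\big[\psi(T\theta_i)-\psi(\theta_i^{(N)}+V_N(\theta_i))\big]\le\frac{14R}{\sqrt m}. \tag{16}$$

Next, let $E_j$ be the matrix with columns
$$e_{ij}=\phi(\theta_i+V_j(\theta_i))-\mathbb E\big[\phi(\theta_i^{(j)}+V_j(\theta_i))\mid\Theta\big],$$
so that $E_0=0$. Let $E_j'$ be the same matrix formed with the rounded displacements. Then $\|E_j-E_j'\|_{\rm op}\le2\kappa R$.

Choose $x$ in the net to maximize $|E_j'x|$, so that $\|E_j'\|_{\rm op}\le2|E_j'x|$. Unless $E_j'x$ vanishes almost surely, apply (3) with $w=E_j'x/(\mathbb E|E_j'x|^2)^{1/2}$. In either case,
$$\big(\mathbb E\|E_j\|_{\rm op}^2\big)^{1/2}\le C(1+\kappa R). \tag{17}$$

Write $\tilde V_{i,N}$ for the displacement of the noisy flow started at $\theta_i$. Since $f_j$ is $\kappa r_j$-Lipschitz, the discrete Grönwall inequality gives
$$|\tilde V_{i,N}-V_N(\theta_i)|\le e^{\kappa R}\sum_j\big|f_j(\theta_i^{(j-1)}+V_{j-1}(\theta_i))-f_j(\theta_i+V_{j-1}(\theta_i))\big|.$$
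By the Poincaré inequality, the conditional mean of the $j$th summand given $\Theta$ is at most $|F_je_{i,j-1}|+\kappa r_j\sqrt t$. Moreover,
$$\sum_j\frac1m\sum_i|F_je_{i,j-1}|\le\sum_j\frac{r_j\|E_{j-1}\|_{\rm op}}{\sqrt m}\le\frac R{\sqrt m}\Big(\sum_jp_j\|E_{j-1}\|_{\rm op}^2\Big)^{1/2}.$$
Using (17) and $\sqrt t\le R/\sqrt m$, we conclude that
$$\frac1m\sum_i\mathbb E|\tilde V_{i,N}-V_N(\theta_i)|\le Ce^{2\kappa R}R/\sqrt m. \tag{18}$$

By (16) and (18), replacing $T\theta_i$ by $X^t(\theta_i)$ lowers the expected particle average by at most $Ce^{2\kappa R}R/\sqrt m$. By (14), the same replacement at a fresh point changes the mean by at most the same order. The remaining difference is $\Delta(t)$, which is bounded in (15). ∎

### A.3 Proof of Theorem 4.2

**The transported law.** We first show that $D_{\rm KL}(T_\#q\,\|\,q)\le\mathsf K$, using the classical cancellation between a divergence and a log-determinant (Ramer, 1974). Rescale to $q=\mathcal N(0,I_d)$ and keep the notation of (12). Each small step is a bi-Lipschitz bijection. A change of variables and Gaussian integration by parts give
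$$D_{\rm KL}(T_\#q\,\|\,q)=\mathbb E_q\Big[\tfrac12|V_N|^2+\operatorname{tr}\nabla V_N-\log\det\nabla T\Big].$$
Put $G_j=(\nabla f_j)\circ T_{j-1}$, so that $\|G_j\|_F\le\kappa r_j\le1/2$. The power series of the logarithm gives $\log\det(I+G_j)\ge\operatorname{tr}G_j-\|G_j\|_F^2$. The chain rule gives
$$\log\det\nabla T=\sum_j\log\det(I+G_j),\qquad\operatorname{tr}\nabla V_N=\sum_j\big[\operatorname{tr}G_j+\operatorname{tr}(G_j\nabla V_{j-1})\big].$$
By (12) and $|V_N|\le R$, the divergence is at most
$$\frac{R^2}2+\sum_j\kappa r_j(\Pi_{j-1}-1+\kappa r_j)\le\frac{R^2}2+\kappa R(e^{\kappa R}-1).$$
Undoing the scaling gives $\mathsf K$.

The PAC-Bayes inequality (see Catoni, 2007) states that, for fixed $\lambda>0$ and with probability at least $1-\delta/3$, every law $Q$ satisfies
$$\mathbb E_Q[\mathcal L_{\mathcal D}-\mathcal L_{\mathcal S}]\le\frac{D_{\rm KL}(Q\|q)+\log(3/\delta)}\lambda+\frac\lambda{8n}.$$
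Choosing $\lambda=\sqrt{8n(\mathsf K+\log(3/\delta))}$ gives, for all $T\in\mathcal T_R$ with small steps,
$$\mathbb E_{T_\#q}\mathcal L_{\mathcal D}\le\mathbb E_{T_\#q}\mathcal L_{\mathcal S}+\alpha_n,\qquad\alpha_n=\sqrt{\frac{\mathsf K+\log(3/\delta)}{2n}}. \tag{19}$$

**The particles.** Define
$$\psi_-(x)=\inf_y\big[\mathcal L_{\mathcal D}(y)+|x-y|/\rho\big],\qquad\psi_+(x)=\sup_y\big[\mathcal L_{\mathcal S}(y)-|x-y|/\rho\big].$$
Both functions are $1/\rho$-Lipschitz, take values in $[0,1]$, and are independent of $\Theta$. Because the losses lie in $[0,1]$,
$$\inf_{|\varepsilon|\le\rho}\mathcal L_{\mathcal D}(x+\varepsilon)\le\psi_-(x)\le\mathcal L_{\mathcal D}(x),\qquad\mathcal L_{\mathcal S}(x)\le\psi_+(x)\le\sup_{|\varepsilon|\le\rho}\mathcal L_{\mathcal S}(x+\varepsilon).$$

Condition on $\mathcal S$, and apply Theorem 4.1 to $\rho\psi_-$ and $-\rho\psi_+$. Replacing one particle changes the supremum of the deviations of $\psi_-$, or of $-\psi_+$, by at most $1/m$. By McDiarmid's inequality, each supremum is at most
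$$\alpha_m=\frac{C\Lambda R}{\rho\sqrt m}+\sqrt{\frac{\log(3/\delta)}{2m}}$$
with probability at least $1-\delta/3$. On these two events and (19),
$$\frac1m\sum_i\psi_-(T\theta_i)\le\mathbb E_{T_\#q}\mathcal L_{\mathcal D}+\alpha_m\le\frac1m\sum_i\psi_+(T\theta_i)+\alpha_n+2\alpha_m.$$
This proves the main inequality and (a). In case (b), $\psi_-=\mathcal L_{\mathcal D}$. In case (c), also $\psi_+=\mathcal L_{\mathcal S}$. ∎

### A.4 Proof of Theorem 5.1

Translate so that $\mu=0$, and put $\tau_d=\sigma\sqrt{2\log d}$. We use two standard facts about Gaussian maxima as $d\to\infty$. First, all coordinates of all $m$ particles are at most $\tau_d$ with probability tending to one. Second, for fixed $c>0$, the maximum of $\lfloor cd\rfloor$ independent $\mathcal N(0,\sigma^2)$ variables differs from $\tau_d$ by $o(1)$ in $L^1$.

Given distinct coordinates $l(1),\dots,l(m)$, define a flow by
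$$f_j=\frac{p_jR}{\sqrt m}\sum_{i=1}^mk(T_{j-1}\theta_i,\cdot)\,e_{l(i)}, \tag{20}$$
where the $e_l$ are the standard basis vectors. Then $\|f_j\|=p_jR$, so $T\in\mathcal T_R$. The flow changes only the selected coordinates. It raises coordinate $l(i)$ of particle $i$ by exactly $R/\sqrt m$. To make the selected coordinates distinct, fix $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates and choose $l(i)$ in block $i$.

**(a)** Let $l(i)$ index the largest coordinate of $\theta_i$ in its block. The expected particle average of $\psi$ is at least $\tau_d+R/\sqrt m-o(1)$. For a fresh point, only $m$ coordinates move, each by at most $R$. Hence, with $Z\sim\mathcal N(0,\sigma^2)$,
$$\mathbb E_q\psi(T\theta)\le\tau_d+d\,\mathbb E(Z-\tau_d)_++m\,\mathbb E(Z+R-\tau_d)_+=\tau_d+o(1).$$

**(b)** Let $z\in\{0,1\}^d$ have independent coordinates, each equal to zero with probability $\eta$. Put
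$$\ell(\theta,z)=\mathbf 1\{\text{some coordinate }l\text{ has }z_l=1\text{ and }\langle\theta,e_l\rangle>\tau_d+\rho\}.$$
Call a coordinate *unseen* if it is zero in every training example. The fraction of unseen coordinates in each block tends to $\eta^n$. Let $l(i)$ index the largest unseen coordinate of $\theta_i$ in its block, and use the flow (20).

With probability tending to one, every seen coordinate of $T\theta_i$ is at most $\tau_d$. Coordinate $l(i)$ is at least $\tau_d+R/\sqrt m-o(1)$, which exceeds $\tau_d+2\rho$. After any perturbation of norm at most $\rho$, the training loss is therefore zero, while the loss is one whenever $z_{l(i)}=1$. The latter event has probability $1-\eta$.

**(c)** Use the same distribution and flow with
$$\ell(\theta,z)=\min\Big\{1,\ G\max_lz_l\big(\langle\theta,e_l\rangle-\tau_d\big)_+\Big\}.$$
With probability tending to one, each particle has training loss zero and population loss at least $(1-\eta)\min\{1,GR/\sqrt m\}-o(1)$.

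**(d)** Let $k_1(x,y)=e^{-|x-y|^2/2}$, and let $\chi(x)$ be the first coordinate of $x$ clipped to $[-1,1]$. The kernel $k(x,y)=\frac12[k_1(x,y)+\chi(x)\chi(y)]$ satisfies (1) with $\kappa=1$. Take $\psi(x)=\langle x,e_1\rangle$ and $\sigma=d^{-1/4}$. Use the schedule $p_1=1/2$ and $p_j=1/(2(N-1))$ for $j\ge2$. Define
$$f_1=\frac R{4\sqrt m}\sum_ik_1(\theta_i,\cdot)\,e_1,\qquad f_j=\frac{p_jR}2\,\chi\,e_1\quad(j\ge2).$$

For every $y$, we have $\mathbb E_qk_1(y,\theta)\le(1+\sigma^2)^{-d/2}\to0$. Thus $\|f_1\|\le R/2$ with probability tending to one, and on this event the action is at most $R^2/2+R^2/4$. Off this event, use the identity flow.

After the first step, each particle has first coordinate $R/(4\sqrt m)+o(1)$ in probability. A fresh point has first coordinate $o(1)$ in $L^1$. Each later step multiplies a first coordinate in $[-1,1]$ by $1+R/(4(N-1))$, and never decreases a positive one. The later steps together increase its absolute value by a factor of at most $e^{R/4}$.

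Letting $d\to\infty$ and then $N\to\infty$, the fresh mean tends to zero. The expected particle average has lower limit at least $\min\{1,Re^{R/4}/(4\sqrt m)\}$. This proves (d).

**(e)** For $k\equiv1$, every translation $Tx=x+2e_l$ belongs to $\mathcal T_2$. On the cube, $\psi(Tx)=x_l+2$, which has mean $2$. For fixed $m$, the quantity $\max_l\frac1m\sum_i\langle\theta_i,e_l\rangle$ tends to $1$ in $L^1$ as $d\to\infty$. ∎
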